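# Local Stabilization of Nash Equilibria of Either Index in Games with a Scalar Aggregate over Jointly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Nash equilibrium seeking algorithm of Liu and Huang is known to tolerate networks that are only jointly connected. We ask whether it can profit from them, and show that it can. On a static connected weight-balanced network, an equilibrium of index $-1$ is unstable for all gains. Consider, however, finitely many nondegenerate equilibria of a game with a scalar aggregate. Assume that each player's own adjustment is stable, and that the players' reaction slopes are not all equal at the equilibria of index $-1$. On any connected undirected graph without a cut node, we construct one game-dependent periodic schedule of link outages under which, for a small enough filter gain, all these equilibria are locally exponentially stable. No monotonicity is needed, and convergence is global in linear-quadratic games. The conclusion can fail for two-dimensional aggregates and for compact infinite families of games.

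## I. Introduction

Distributed Nash equilibrium (NE) seeking in aggregative games combines gradient play with a protocol that tracks the aggregate. Time-varying networks were treated in discrete time in [1], [2]. Networks that are connected at all times were treated in continuous time in [3]. Liu and Huang [4] proved exponential convergence of a continuous-time algorithm over jointly connected and weight-balanced networks, and added action constraints in [5]. These works impose a monotonicity condition on the game, and they regard the loss of links as a disturbance.

A game that is not monotone may have several equilibria. Each nondegenerate one has an index, $+1$ or $-1$, and index $-1$ is a classical obstruction to stability under adjustment dynamics; see [6] and, for aggregative games, [7]. In finite games, Toonsi and Shamma [8] stabilize otherwise unstable equilibria by redesigning the players' dynamics.

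In this paper we keep the algorithm of [4] and ask: *can it reach, over a jointly connected network, equilibria that it cannot reach over a connected one?* For a scalar aggregate, under the local Assumption 1 and the graph Assumption 2 below, the answer has three parts.

(i) One periodic network makes any finite set of equilibria locally exponentially stable when the filter gain $\alpha$ is small, provided the players' slopes are not all equal at those of index $-1$ (Theorem 1). The network depends on the slopes.

(ii) An NE of index $-1$ is unstable on every static connected weight-balanced network. In the gain regime of (i), it is also unstable on periodic weight-balanced networks that are connected at all times, and the condition on the slopes is necessary (Theorem 2).

(iii) In (i), "finite" cannot be replaced by "compact" (Proposition 1), and the restriction to a scalar aggregate cannot simply be dropped (Remark 5).

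The proof rests on Lemma 2, which shows that link outages can drive an ancillary switched system to zero in finite time. When the most responsive player is cut off, its error grows faster than that of the others. When it is briefly reconnected and cut off again, its error grows with the opposite sign. With both signs available, errors can be cancelled exactly.

Section II sets up the problem, Section III states and proves the results, and Section IV concludes.

**Notation.** $\mathbf 1$ is the all-ones vector, $e_i$ is the $i$th unit vector, and $\rho(\cdot)$ is the spectral radius. For $v\in\mathbb R^N$, $\bar v=\mathbf 1^Tv/N$.

## II. Preliminaries

### A. Game theory

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^n$ to minimize
$$f_i(x)=\bar f_i(x_i,\check\sigma(x)),\qquad \check\sigma(x)=\frac1N\sum_{j=1}^N\phi_j(x_j),$$
where $\phi_i:\mathbb R^n\to\mathbb R$ and $\bar f_i:\mathbb R^n\times\mathbb R\to\mathbb R$ are $C^2$. An NE is a point $x^*$ at which no player can lower its cost unilaterally. Put
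$$J_i(x_i,s_i)=\nabla_{x_i}\bar f_i(x_i,s_i)+\frac1N\nabla\phi_i(x_i)\,\frac{\partial\bar f_i}{\partial s_i}(x_i,s_i).$$
The pseudo-gradient $F(x)$ stacks the vectors $J_i(x_i,\check\sigma(x))$, and it vanishes at every NE.

Given an NE $x^*$, let $s^*=\check\sigma(x^*)$ and evaluate
$$A_i=\frac{\partial J_i}{\partial x_i},\qquad b_i=\frac{\partial J_i}{\partial s_i},\qquad c_i=\nabla\phi_i$$
at $(x_i^*,s^*)$. Let $A,B,C$ be block diagonal with blocks $A_i,b_i,c_i^T$. Then $DF(x^*)=A+\frac1NB\mathbf 1\mathbf 1^TC$.

**Assumption 1.** At the NE under consideration:

1. each own Hessian $\nabla^2_{x_i}f_i=A_i+\frac1Nb_ic_i^T$ is positive definite;
2. each $-A_i$ is Hurwitz;
3. $DF(x^*)$ is nonsingular.

The *index* of $x^*$ is the sign of $\det DF(x^*)$. The *slope* of player $i$ is
$$\gamma_i=-c_i^TA_i^{-1}b_i .$$
Let $\gamma$ be the vector of slopes and $\Gamma=\operatorname{diag}(\gamma)$. Part 2 gives $\det A_i>0$, and the matrix determinant lemma gives
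$$\det\nabla^2_{x_i}f_i=(1-\gamma_i/N)\det A_i,\qquad \det DF(x^*)=(1-\bar\gamma)\det A .$$
Hence, under Assumption 1,
$$\gamma_i<N\ \text{ for all } i,\qquad \text{index}=\operatorname{sign}(1-\bar\gamma).\tag{1}$$

**Remark 1.** Parts 1 and 3 are nondegeneracy conditions. Part 2 says that gradient play is locally exponentially stable for a player whose estimate of the aggregate is frozen at $s^*$. The slope is the derivative of the contribution $\phi_i(x_i)$ with respect to the estimate $s_i$ along the curve $J_i=0$.

### B. Graph theory

Graph terminology is collected in the Appendix. A *phase* $(\mathcal H,\tau)$ consists of a weight-balanced graph $\mathcal H$ on the players and a duration $\tau\ge0$. A *schedule* $\mathcal S$ is a finite list of phases. It is *proper* if it is nonempty and all durations are positive. Phases of duration zero are only a device in the proofs.

For a proper schedule and $\alpha>0$, let $\mathcal S_\alpha$ be the periodic network that runs through the list repeatedly, spending time $\tau/\alpha$ on the phase $(\mathcal H,\tau)$.

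**Assumption 2.** The available links form a connected undirected graph $\mathcal G$ that stays connected when any one node is deleted.

**Remark 2.** A ring satisfies Assumption 2. Subgraphs of $\mathcal G$ are always undirected, contain all nodes and have unit weights. If a proper schedule of such subgraphs contains $\mathcal G$, then $\mathcal S_\alpha$ has a positive dwell time and is jointly connected and weight-balanced in the sense of [4, Assumption 4].

## III. Main Result

The algorithm of [4], whose estimator is adapted from [9], is
$$\begin{aligned}
\dot x_i&=-\delta J_i(x_i,s_i),\\
\dot s&=-\alpha(s-\phi(x))-\beta L(t)s-\nu,\\
\dot\nu&=\alpha\beta L(t)s .
\end{aligned}\tag{2}$$
Here $\alpha,\beta,\delta>0$, the vector $\phi(x)$ stacks the $\phi_i(x_i)$, and $L(t)$ is the Laplacian of the network. As in [4], the state is restricted to the invariant subspace $\mathbf 1^T\nu=0$.

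Every NE gives an equilibrium $(x^*,\,s^*\mathbf 1,\,\alpha(\phi(x^*)-s^*\mathbf 1))$ of (2) for every network. Stability of $x^*$ will mean stability of this equilibrium.

Introduce $w=s+\nu/\alpha$. Then $\dot w=\alpha(\phi(x)-w)$, so $\alpha$ is the gain of a low-pass filter. Using the same letters for deviations, the linearization of (2) at $x^*$ is
$$\dot x=-\delta(Ax+Bs),\qquad \dot w=\alpha(Cx-w),\qquad \dot s=\dot w-\beta L(t)s,\tag{3}$$
with $(w,s)$ in $\mathcal X=\{(w,s):\mathbf 1^Tw=\mathbf 1^Ts\}$.

We compare (3) with an ancillary system on $\mathcal X$. For a phase $(\mathcal H,\tau)$, let $\Pi$ be the matrix that averages over each component of $\mathcal H$. The ancillary system first jumps and then flows for time $\tau$:
$$s\leftarrow\Pi s;\qquad \dot w=\Gamma s-w,\qquad \dot s=\Pi(\Gamma s-w).\tag{4}$$
Let $\Phi_{\mathcal S}$ be its transition map over a schedule $\mathcal S$. This map depends continuously on the durations in $[0,\infty)$. The mean $\bar s$ does not jump, and it satisfies
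$$\dot{\bar s}=\tfrac1N\gamma^Ts-\bar s.\tag{5}$$

The first lemma is a singular perturbation estimate of a standard kind.

**Lemma 1.** *Let Assumption 1 hold and let $\mathcal S$ be proper. Let $M$ be the transition matrix of (3) over one period of $\mathcal S_\alpha$. Then $\rho(M)\to\rho(\Phi_{\mathcal S})$ as $m=\min\{\beta,\delta\}/\alpha\to\infty$.*

*Proof.* Rescale time so that $\alpha=1$ and $\beta,\delta\ge m\ge1$. Consider one phase $[0,\tau]$ and an initial state of norm at most one. The positive constants $K,\lambda$ below do not depend on $\beta$, $\delta$ or the initial state. We have $\|e^{-At}\|\le Ke^{-\lambda t}$ and $\|e^{-Lt}-\Pi\|\le e^{-\lambda t}$. Moreover,
$$\begin{aligned}
x(t)&=e^{-\delta At}x(0)-\int_0^t\delta e^{-\delta A(t-r)}Bs(r)\,dr,\\
s(t)&=e^{-\beta Lt}s(0)+\int_0^te^{-\beta L(t-r)}\dot w(r)\,dr .
\end{aligned}$$
The first formula gives $\|x(t)\|\le K(1+\sup_{r\le t}\|s(r)\|)$. Gronwall's inequality, applied to $\sup_{r\le t}(\|w(r)\|+\|s(r)\|)$, then bounds $x,w,s,\dot w$ by $K$ on $[0,\tau]$.

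Put $\tilde s=\Pi s$. Then $\dot{\tilde s}=\Pi\dot w$, and the second formula gives
$$\|s(t)-\tilde s(t)\|\le K(e^{-\lambda mt}+1/m).$$
The vector $y=x+A^{-1}B\tilde s$ satisfies
$$\dot y=-\delta Ay-\delta B(s-\tilde s)+A^{-1}B\Pi\dot w .$$
Variation of constants, with the integral split at $t/2$, yields $\|y(t)\|\le K(e^{-\lambda mt/2}+1/m)$.

Since $\dot w=\Gamma\tilde s-w+Cy$, the pair $(w,\tilde s)$ solves (4) up to a forcing term of $L^1$ norm $O(1/m)$. As $\tau>0$, the transition matrix of the phase converges to
$$(x,w,s)\mapsto(-A^{-1}B\hat s,\hat w,\hat s),$$
where $(\hat w,\hat s)$ is the image of $(w,s)$ under (4). Thus $M$ converges to a block triangular matrix with diagonal blocks $0$ and $\Phi_{\mathcal S}$. ∎

A coordinate $w_i$ with $\gamma_i=0$ obeys $\dot w_i=-w_i$ in every phase of (4). Therefore
$$\mathcal Y=\{(w,s)\in\mathcal X:\ w_i=0\text{ whenever }\gamma_i=0\}$$
is invariant under every schedule. The next lemma is the main step.

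**Lemma 2.** *Let Assumption 2 hold. Suppose that $\bar\gamma>1$, that $\gamma_i<N$ for all $i$, and that the $\gamma_i$ are not all equal. Then some schedule $\mathcal S$ of subgraphs of $\mathcal G$ satisfies $\Phi_{\mathcal S}\mathcal Y=\{0\}$.*

*Proof.* It suffices to show that each single vector of $\mathcal Y$ is sent to zero by some schedule. Indeed, choose $\mathcal S$ to minimize $\dim\Phi_{\mathcal S}\mathcal Y$. If this image contained a nonzero vector, appending a schedule that annihilates it would lower the dimension.

We lift (4) to $\mathcal Z=\{z=(\eta,s):\gamma^T\eta=\mathbf 1^Ts\}$ by
$$s\leftarrow\Pi s;\qquad \dot\eta=s-\eta,\qquad \dot s=\Pi\Gamma(s-\eta).\tag{6}$$
The map $(\eta,s)\mapsto(\Gamma\eta,s)$ sends $\mathcal Z$ onto $\mathcal Y$ and solutions of (6) to solutions of (4). So we fix $z\in\mathcal Z$ with $(\Gamma\eta,s)\ne0$ and steer it to zero.

During a phase, $s$ is constant on each component of the graph. This gives the following property.

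**(P)** If $i$ and $j$ lie in one component of $\mathcal H$, then the phase $(\mathcal H,\tau)$ multiplies $\eta_i-\eta_j$ by $e^{-\tau}$.

Number the players so that $\gamma_1$ is a largest slope and $\{2,\dots,k\}$ induces a connected subgraph of $\mathcal G$ for every $k\ge2$. Assumption 2 makes this possible. Let $g$ be the mean of $\gamma_2,\dots,\gamma_N$. Since $\sum_i\gamma_i>N>\gamma_1>\bar\gamma$, we have
$$1<\gamma_1<N,\qquad 0<g<\gamma_1.\tag{7}$$
Define the linear functional $\ell(z)=\bar s-\eta_1$. It does not jump, and by (5),
$$\dot\ell=\tfrac1N\gamma^Ts-s_1-\ell .\tag{8}$$

*Step 1: a second outage reverses the sign of the first.* Let $\mathcal G'$ be $\mathcal G$ without the edges at node 1. Its components are $\{1\}$ and $\{2,\dots,N\}$. An *outage* of length $\tau$ is the schedule $(\mathcal G,0),(\mathcal G',\tau)$. Denote its transition map on $\mathcal Z$ by $O(\tau)$. Put
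$$u_1=\eta_1,\quad u_2=\frac{\sum_{j\ge2}\gamma_j\eta_j}{(N-1)g},\quad p_1=\frac{\gamma_1}N,\quad p_2=\frac{(N-1)g}N .$$
Then $\bar s=p_1u_1+p_2u_2$, $p_1+p_2=\bar\gamma$, $0<p_1<1$ and $p_2>0$.

An outage first sets $s=\bar s\mathbf 1$. Afterwards $s_2=\dots=s_N$, and
$$\dot u_1=s_1-u_1,\quad \dot s_1=\gamma_1\dot u_1,\qquad \dot u_2=s_2-u_2,\quad \dot s_2=g\dot u_2 .$$
Hence $u_k$ changes by $\psi_k(\tau)$ times the initial value of $\bar s-u_k$, where
$$\psi_1(\tau)=\int_0^\tau e^{(\gamma_1-1)t}dt,\qquad \psi_2(\tau)=\int_0^\tau e^{(g-1)t}dt .$$
In other words, $u=(u_1,u_2)^T$ is mapped to $W(\tau)u$, with
$$W(\tau)=\begin{bmatrix}1-(1-p_1)\psi_1&p_2\psi_1\\ p_1\psi_2&1-(1-p_2)\psi_2\end{bmatrix}.\tag{9}$$

By (7), $\psi_1\to\infty$ and $\psi_2/\psi_1\to0$ as $\tau\to\infty$. By (P), the differences $\eta_j-u_2$, $j\ge2$, decay. With $E=(e_1,\gamma_1e_1)\in\mathcal Z$, it follows that $O(\tau)/\psi_1(\tau)$ converges to the map $z\mapsto\ell(z)E$. Since $\ell(E)=p_1-1<0$,
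$$\frac{O(\tau)z}{\psi_1(\tau)}\to\ell(z)E,\qquad \frac{O(\tau)^2z}{\psi_1(\tau)^2}\to-(1-p_1)\ell(z)E.\tag{10}$$

*Step 2: a state with $\ell\neq0$ can be reached.* Let $\mathcal R$ be the set of states reachable from $z$, including $z$. Suppose that $\ell=0$ on $\mathcal R$.

Every state of $\mathcal R$ can be continued with the edgeless graph, for which $\Pi=I$. Thus (8) gives $\gamma^Ts/N=s_1$ on $\mathcal R$. Applying this identity after the phase $(\mathcal G,0)$ gives $(\bar\gamma-1)\bar s=0$, so $\bar s=0$ on $\mathcal R$. By (5), $\gamma^Ts=0$ on $\mathcal R$, and hence $s_1=0$ on $\mathcal R$.

If $s_i=0$ on $\mathcal R$ and $\{i,j\}$ is an edge, averaging over that edge alone shows that $s_j=0$ on $\mathcal R$. By connectivity, $s=0$ on $\mathcal R$. The edgeless graph now gives $0=\dot s=-\Gamma\eta$, contrary to the choice of $z$.

*Step 3: players $2,\dots,N$ can be aligned.* We show by induction on $k$ that we can reach a state with
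$$\ell\ne0,\qquad \eta_2=\dots=\eta_k .\tag{11}$$
Step 2 is the case $k=2$. Let the current state $z$ satisfy (11) with $k<N$, and define the functional $d=\eta_2-\eta_{k+1}$. We may assume $d(z)\ne0$.

Take a shortest path in $\mathcal G$ from node 1 to the set $\{2,\dots,k+1\}$. Let $\mathcal H$ consist of this path and the edges inside $\{2,\dots,k\}$. The component of node 1 in $\mathcal H$ contains exactly one of the nodes $2$ and $k+1$. Let $\Psi(t)$ be the transition map of $(\mathcal H,t)$ on $\mathcal Z$. The function $t\mapsto d(\Psi(t)E)$ vanishes at $t=0$, and its derivative there is
$$\gamma_1\big[(\Pi e_1)_2-(\Pi e_1)_{k+1}\big]\ne0 .$$
So we can fix $t_0>0$ such that $d(\Psi(t_0)E)\ne0$ and $\ell(\Psi(t)E)<0$ for all $t\in[0,t_0]$.

The two limits in (10) are multiples of $E$ with opposite signs. Hence, for large $\tau$, one of the states $z'=O(\tau)z$ and $z'=O(\tau)^2z$ satisfies
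$$d(\Psi(t_0)z')\,d(z)<0,\qquad \ell(\Psi(t)z')\ne0\ \text{ for all }t\in[0,t_0].$$
By (P), $d(\Psi(0)z')=d(z')$ has the sign of $d(z)$. Therefore $d(\Psi(t)z')=0$ for some $t\in(0,t_0)$. Every graph used keeps $\{2,\dots,k\}$ within one component, so (P) preserves the earlier equalities. This proves (11) for $k+1$.

*Step 4: three more outages annihilate the state.* Now $\ell\ne0$ and $\eta_2=\dots=\eta_N=u_2$. Outages preserve these equalities. From (9),
$$\det W(\tau)=1-(1-p_1)\psi_1-(1-p_2)\psi_2-(\bar\gamma-1)\psi_1\psi_2 .$$
This equals $1$ at $\tau=0$ and tends to $-\infty$. Choose $\tau_0>0$ with $W(\tau_0)$ singular, and let $h^T$ be its second row. Then $h_1=p_1\psi_2(\tau_0)>0$, so the kernel of $W(\tau_0)$ is the kernel of $h^T$.

The state $E$ has $u$-coordinates $(1,0)$. By (10), the numbers $h^TW(\tau)u$ and $h^TW(\tau)^2u$ have opposite signs for large $\tau$. Since $W(0)=I$, some $t\in(0,\tau)$ satisfies $h^TW(t)W(\tau)u=0$.

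Outages of lengths $\tau,t,\tau_0$ therefore lead to $u=0$. Hence $\eta=0$ and $\bar s=0$. A final phase $(\mathcal G,0)$ gives $s=0$. ∎

**Remark 3.** The sign reversal in (10) comes from $\gamma_1<N$, which by (1) follows from the second-order condition of player 1. The reduction to single vectors is the usual rank argument for mortal matrix semigroups and synchronizing automata.

We can now state the main result.

**Theorem 1.** *Let Assumption 2 hold. Let $\mathcal N$ be a finite set of Nash equilibria satisfying Assumption 1, taken from one or several $N$-player games with a scalar aggregate. Suppose that the slopes are not all equal at each member of index $-1$.*

*Then there exist $\varepsilon^*>0$ and a proper schedule $\mathcal S$ of subgraphs of $\mathcal G$, containing $\mathcal G$, with the following property. For all $\beta,\delta>0$ and*
$$0<\alpha<\varepsilon^*\min\{\beta,\delta\},$$
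*every member of $\mathcal N$ is locally exponentially stable for (2) over the network $\mathcal S_\alpha$. For a game with quadratic $\bar f_i$ and affine $\phi_i$, the stability is global.*

*Proof.* By (1), Lemma 2 supplies a schedule for each member of index $-1$. Concatenate these schedules in any order and append a phase $(\mathcal G,\tau_c)$ with $\tau_c>0$. Call the result $\mathcal S^0$.

Consider a member of index $-1$. Its subspace $\mathcal Y$ is invariant under every phase and is annihilated by one block of $\mathcal S^0$. Thus $\Phi_{\mathcal S^0}$ vanishes on $\mathcal Y$. On $\mathcal X/\mathcal Y$, a phase of duration $\tau$ acts as multiplication by $e^{-\tau}$. Hence $\rho(\Phi_{\mathcal S^0})\le e^{-\tau_c}<1$, whatever $\tau_c$ is.

Consider a member of index $+1$, so that $\bar\gamma<1$. During the last phase,
$$s=\bar s\mathbf 1,\qquad \dot{\bar s}=(\bar\gamma-1)\bar s,\qquad \dot w=\gamma\bar s-w .$$
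The transition map of this phase tends to zero as $\tau_c\to\infty$. Since $\mathcal N$ is finite, we can fix $\tau_c$ so that $\rho(\Phi_{\mathcal S^0})<1$ for all members.

Replace the zero durations by sufficiently small positive ones. This gives a proper schedule $\mathcal S$ for which the finitely many inequalities $\rho(\Phi_{\mathcal S})<1$ persist. By Lemma 1, there is $\varepsilon^*>0$ such that $\rho(M)<1$ for all members whenever $\alpha<\varepsilon^*\min\{\beta,\delta\}$.

In the coordinates $(x,w,s)$, the period map of (2) is $C^1$ near each equilibrium and has derivative $M$ there. Local exponential stability follows. In the quadratic case, (2) is affine, so (3) describes the deviations exactly and the stability is global. ∎

**Example 1.** Let $n=1$, $\phi_i(x_i)=x_i$ and
$$\bar f_i(x_i,s)=\tfrac12x_i^2-Nk_i\log\cosh s,$$
where the $k_i\in(0,N)$ are not all equal and $\bar k>1$. Each $f_i$ is strongly convex in $x_i$, and $J_i=x_i-k_i\tanh s_i$. The equilibria correspond to the three roots of $s=\bar k\tanh s$, and the slopes are $k_i/\cosh^2s^*$. The origin has index $-1$ and the other two equilibria have index $+1$. By Theorem 1, one periodic network makes all three locally exponentially stable.

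**Remark 4.** For a single NE of index $-1$, it is enough to cut off one player three times per period. To see this, write $W(\tau_0)=vh^T$.

If $\ell$ vanished at $u=v$, then $v_1\neq0$ and $W(\tau_0)$ would leave the first entry of its eigenvector $v$ unchanged. Then $1$ would be an eigenvalue, whereas $\det(W(\tau_0)-I)=(1-\bar\gamma)\psi_1\psi_2\ne0$. So Step 4 applies to $u=v$ and makes $W(t)W(\tau)W(\tau_0)$ nilpotent. The result of an outage depends only on $\eta$, and the differences among $\eta_2,\dots,\eta_N$ decay by (P). These three outages therefore give $\rho(\Phi_{\mathcal S})<1$, and the proof ends as before.

The next theorem shows what disconnection and unequal slopes contribute. Part (a) is the classical determinant obstruction, written out for (2).

**Theorem 2.** *Let $x^*$ satisfy Assumption 1 and have index $-1$.*

*(a) On every static connected weight-balanced graph, $x^*$ is unstable for all $\alpha,\beta,\delta>0$.*

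*(b) Let $\mathcal S$ be a proper schedule of weight-balanced graphs. If all its graphs are connected, or if all slopes are equal, then $x^*$ is unstable over $\mathcal S_\alpha$ whenever $\alpha/\min\{\beta,\delta\}$ is sufficiently small.*

*Proof.* (a) Let the columns of $R$ be an orthonormal basis of $\mathbf 1^\perp$. The matrix $\hat L=R^TLR$ has a positive definite symmetric part, so $\det\hat L>0$. In the coordinates $(x,w,R^T(w-s))$, system (3) has the matrix $-\Xi$, where
$$\Xi=\begin{bmatrix}\delta A&\delta B&-\delta BR\\-\alpha C&\alpha I&0\\0&-\beta\hat LR^T&\beta\hat L\end{bmatrix}.$$
Taking two Schur complements and using $I-RR^T=\mathbf 1\mathbf 1^T/N$ gives
$$\det\Xi=\delta^{Nn}\alpha^N\beta^{N-1}\det\hat L\,\det DF(x^*)<0 .$$
So $-\Xi$ has a positive real eigenvalue.

(b) In both cases $\gamma^Ts/N=\bar\gamma\bar s$ during every phase of (4). By (5), the schedule multiplies $\bar s$ by $e^{(\bar\gamma-1)T}>1$, where $T$ is its total duration. Hence $\rho(\Phi_{\mathcal S})>1$. By Lemma 1, $\rho(M)>1$ for large $m$, which implies instability. ∎

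Thus, under Assumptions 1 and 2, an NE is stabilized by some proper schedule for all small $\alpha/\min\{\beta,\delta\}$ **if and only if** its index is $+1$ or its slopes are not all equal.

Theorem 1 handles any finite family of games with one network. We next show that this does not extend to compact families.

**Proposition 1.** *Let $N=2$, $n=1$, $\phi_i(x_i)=x_i$ and $\bar f_i=\frac12x_i^2-\gamma_is^2$, where*
$$\gamma=\Big(\frac32+\frac\theta4,\ \frac32-\frac\theta4\Big),\qquad \theta\in\Big[\frac1{400},1\Big].$$
*In each of these games, the origin is the unique NE and satisfies the hypotheses of Theorem 1. However, no single choice of gains and of a periodic weight-balanced network makes it exponentially stable in all of them.*

*Proof.* We have $J_i=x_i-\gamma_is_i$, so the slopes are the $\gamma_i$. They are distinct and less than $2$, and $\bar\gamma=3/2$. This proves the first claim.

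Fix the gains and a network of period $T$. Eliminating $x$ from (3) gives
$$\ddot w+(\alpha+\delta)\dot w+\alpha\delta(w-\Gamma s)=0,\qquad \dot s=\dot w-\beta L(t)s .$$
This system is symmetric in $\alpha$ and $\delta$, so we may assume $\alpha\le\delta$. Now let $\theta$ be complex. The matrix $M(\theta)$ is entire. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [10]. So
$$\chi(\theta)=\frac{\log\rho(M(\theta))}{\alpha T}$$
is subharmonic.

For $|\theta|\le1$ we have $|\gamma_i|\le2$. Let $V=\max_i\{|x_i|/2,|w_i|,|s_i|\}$. If $|x_i|/2$ attains the maximum, its derivative is nonpositive. If $|s_i|$ attains it, the consensus term does not increase $|s_i|$. Also $|\dot w_i|\le3\alpha V$. Hence $D^+V\le3\alpha V$, and $\chi\le3$ on the closed unit disc.

At $\theta=0$, the mean $\bar w=\bar s$ satisfies
$$\ddot{\bar w}+(\alpha+\delta)\dot{\bar w}-\tfrac12\alpha\delta\,\bar w=0 .$$
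The characteristic polynomial is negative at $\alpha/5$, so $\chi(0)>1/5$.

Suppose that $\chi\le0$ on $[r,1]$, where $r=1/400$. In the unit disc slit along $[r,1]$, the unit circle has harmonic measure $\frac4\pi\arctan\sqrt r$ at the origin. This follows by mapping the slit disc onto a half-disc with $\theta\mapsto\sqrt{(\theta-r)/(1-r\theta)}$. The maximum principle then gives
$$\chi(0)\le\frac{12}{\pi}\arctan\frac1{20}<\frac15,$$
a contradiction. ∎

**Remark 5.** Theorem 1 can fail for a two-dimensional aggregate, with the estimator in (2) applied to each coordinate. Take two players with scalar actions, $\phi_i(x_i)=x_ie_i$, and
$$\bar f_i=\tfrac12x_i^2-2k_ix_is^{(j)},\qquad k_i>1,\quad j\ne i,$$
where superscripts denote coordinates. The origin is the unique NE. It satisfies Assumption 1, and the slope matrices $2k_ie_ie_j^T$ differ.

Start with $w_i^{(j)}=0$, which persists, and put $q_i=s_i^{(j)}$. Since $s_1+s_2=w_1+w_2$,
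$$\dot x_i=\delta(2k_iq_i-x_i),\quad \dot w_i^{(i)}=\alpha(x_i-w_i^{(i)}),\quad \dot q_i=\beta a_{12}(t)(w_j^{(j)}-2q_i).$$
For every $\epsilon>0$, the set $\{x_i\ge2\epsilon,\ w_i^{(i)}\ge2\epsilon,\ q_i\ge\epsilon,\ i=1,2\}$ is forward invariant. So no gains and no weight-balanced network make the origin attractive.

**Remark 6.** Three lines of earlier work are close to Theorem 1.

1. Stabilization by a time-varying output gain is Brockett's problem [11]. Periodic gains are known to succeed in cases where constant ones fail [12], [13], and the idea of timing a pulse so that a growing direction is sent into a contracted one appears in [12]. Here the gain must be the Laplacian of a subgraph of $\mathcal G$, so it can only average. In addition, one signal serves several equilibria.
2. Switching can synchronize oscillators when the averaged network does not [14]. That effect concerns disagreement between nodes. The instability removed here is present even under instantaneous consensus, as (5) shows.
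3. In [8], a regular completely mixed NE of a finite game is stabilized by giving the players higher-order dynamics designed for that game. That paper also constructs two games that cannot be stabilized simultaneously in this way. In Theorem 1, the players' equations keep the form (2), and the design lies in the link schedule and one bound on $\alpha$.

## IV. Conclusion

For games with a scalar aggregate, the algorithm of [4] can reach more equilibria over jointly connected networks than over static connected ones. Under Assumptions 1 and 2 and for a small filter gain, the only equilibria that a periodic schedule cannot stabilize are those of index $-1$ with all slopes equal. Any finite set of the others can be stabilized together.

The construction uses the slopes at the equilibria and is local for nonlinear games. It gives no estimate of $\varepsilon^*$ or of the regions of attraction. Such estimates remain open, as do the case of graphs with cut nodes and a characterization for vector aggregates.

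## Appendix

A graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$, $i\ne j$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is defined by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The graph is *undirected* if $a_{ij}=a_{ji}$ and *weight-balanced* if $\mathbf 1^TL=0$.

Components are taken with edge directions ignored, and a weight-balanced graph is *connected* if it has one component. A switching network is *jointly connected* if, for some $T>0$, the union of its graphs over every interval of length $T$ is connected.

For a weight-balanced graph, $L\Pi=\Pi L=0$ and
$$v^TLv=\tfrac12\sum_{i,j}a_{ij}(v_i-v_j)^2 .$$
This form is positive definite on $\ker\Pi$. Hence $\|e^{-Lt}-\Pi\|\le e^{-\lambda t}$ for some $\lambda>0$.
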